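# On the Price of Not Knowing the Activation Function When Sampling Random Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leverage weighted sampling reduces the width of a Random Feature model with Learnable Activation Functions (RFLAF) from $\tilde O(1/\epsilon)$ to $\tilde O(D)$, where $\epsilon$ is the squared error and $D$ is the effective dimension of the target kernel. However, the leverage scores depend on the activation that is to be learned. This paper determines how many features are needed when they are chosen before any label is seen. For activations with $\|\sigma'\|_{L^2}\le1$, the worst-case answer is $\Theta(\sqrt{D/\epsilon})$, the geometric mean of the two known counts. With $r$ square-integrable derivatives, it is $\Theta(D(D\epsilon)^{-1/(2r)})$. For the upper bound, we give an iteration with $O(\log(1/\epsilon))$ steps whose output dominates the leverage scores of all activations of effective dimension at most $D$. One draw of features then serves all these activations simultaneously. The lower bound holds for arbitrary features followed by an arbitrary predictor. In particular, a rank-one kernel needs one feature if the activation is known and can need $\Theta(\epsilon^{-1/2})$ features if it is not.

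## 1 INTRODUCTION

Random feature (RF) models replace a kernel by finitely many sampled neurons (Rahimi and Recht, 2008). For a fixed kernel, sampling by ridge leverage scores makes the required width nearly proportional to the effective dimension (Bach, 2017; Li et al., 2021), and these scores are computed from the inputs alone. Ma et al. (2024) introduced RFLAF, in which the activation is learned together with the output weights. Ma et al. (2025) then gave feature bounds for RFLAF that agree with those for a fixed kernel: $\tilde O(1/\epsilon)$ under plain sampling and $\tilde O(D)$ under leverage weighted sampling.

The second bound uses the leverage scores of the target activation, which is unknown. Their algorithm therefore first solves a nonconvex supervised problem on a plainly sampled pool of $\tilde O(1/\epsilon)$ features, and the features it selects are tied to one set of labels. This raises the following question:

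*How many features does RFLAF need if they must be chosen without labels, and hence without knowing the activation?*

We answer this question up to constant factors for Sobolev classes of activations. The contributions are as follows.

- We construct a sampling distribution from unlabeled data that is valid for every activation of effective dimension at most $D$. The construction works for any bounded basis. When $\|\sigma'\|_{L^2}\le1$, it improves the label-free feature bound from $\tilde O(1/\epsilon)$ to $\tilde O(\sqrt{D/\epsilon})$.
- We prove a matching lower bound for every label-free choice of features. Up to logarithmic factors, it holds already in input dimension $O(\log(1/\epsilon))$, even if each feature learns its own activation.
- We give a polynomial-time sampling algorithm and bound the excess risk of the resulting RFLAF. For Lipschitz losses, the label-free bound improves from $\tilde O(1/\epsilon^2)$ to $\tilde O(\sqrt D/\epsilon)$, which is also optimal up to logarithms.

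Related work is discussed in Appendix A. Section 2 fixes the setting, Section 3 states the main results, and Section 4 presents the algorithm. The proofs are in the supplementary materials.

## 2 PRELIMINARIES

### 2.1 Target Function Class

Let $\mu$ and $\rho$ be probability measures on $\mathbb R^d$, describing the weights and the inputs. The measure $\rho$ may be an empirical measure. Let $B=(B_1,B_2,\dots)$ be a finite or infinite sequence of measurable functions on $\mathbb R$ with $\sum_iB_i(z)^2\le1$ for all $z$. The coefficient space $\mathcal A$ is $\mathbb R^N$ or $\ell^2$. For $a\in\mathcal A$ and $v\in L^2(\mu)$, put
$$\sigma_a(z)=\langle a,B(z)\rangle,\qquad f_{a,v}(x)=\mathbb E_{w\sim\mu}[\sigma_a(w^\top x)v(w)].$$
After rescaling, the constraint $\|a\|\le1$ covers the radial basis and spline models of Ma et al. (2025).

Our main example is the *Sobolev basis* of integer order $r\ge1$,
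$$B_i(z)=\sqrt2\,(\pi i)^{-r}\sin(\pi iz)\,\mathbf 1_{[0,1]}(z),\qquad i\ge1 .$$
By Parseval's identity, each $\sigma\in C_c^\infty(0,1)$ equals $\sigma_a$ with $\|a\|=\|\sigma^{(r)}\|_{L^2}$. For $r=1$, the unit ball consists of all absolutely continuous $\sigma$ supported in $[0,1]$ with $\|\sigma'\|_{L^2}\le1$. It contains every 1-Lipschitz activation supported there.

### 2.2 Ridge Leverage Score Function

The effective dimension of a positive trace-class operator $K$ at level $\lambda>0$ is $d_\lambda(K)=\operatorname{Tr}[K(K+\lambda)^{-1}]$. Let $\psi$ be a bounded measurable map from $\mathbb R^d$ to a separable Hilbert space $\mathcal H$. Define $\Phi_\psi:\mathcal H\to L^2(\mu)$ by $\Phi_\psi g=\langle\psi(\cdot),g\rangle$, and set
$$K_\psi=\Phi_\psi^*\Phi_\psi=\mathbb E_\mu[\psi(w)\otimes\psi(w)],\qquad C_\psi=\Phi_\psi\Phi_\psi^* .$$
These two operators have the same nonzero eigenvalues. The ridge leverage score function, taken relative to $\mu$, is
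$$l_\psi(w)=\langle\psi(w),(K_\psi+\lambda)^{-1}\psi(w)\rangle=\sup_{g\ne0}\frac{\langle\psi(w),g\rangle^2}{\|\Phi_\psi g\|^2+\lambda\|g\|^2}.\tag{1}$$
It satisfies $\int l_\psi\,d\mu=d_\lambda(K_\psi)=d_\lambda(C_\psi)$.

For the map $\phi_a(w)=\sigma_a(w^\top\cdot)\in L^2(\rho)$, we write $\Phi_a,K_a,C_a,l_a$. If $\rho$ is empirical, $K_a$ is the normalized Gram matrix. For $D\ge1$, the admissible activations and targets are
$$\mathcal A_{D,\lambda}=\{a:\|a\|\le1,\ d_\lambda(K_a)\le D\},\qquad\mathcal F_{D,\lambda}=\{f_{a,v}:a\in\mathcal A_{D,\lambda},\ \|v\|_{L^2(\mu)}\le1\}.$$
Only the target's own kernel is required to have small effective dimension. The set $\mathcal A_{D,\lambda}$ is in general not convex.

### 2.3 Weighted Sampling without Labels

Let $q$ be a probability density relative to $\mu$, and draw $w_1,\dots,w_s$ independently from $q\,d\mu$. The weighted RFLAF and its kernel operator are
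$$f(x;a,\mathbf v)=\sum_{m=1}^s\mathbf v_m\frac{\sigma_a(w_m^\top x)}{\sqrt{q(w_m)}},\qquad\widehat K_a=\frac1s\sum_{m=1}^s\frac{\phi_a(w_m)\otimes\phi_a(w_m)}{q(w_m)} .$$
More generally, we call a rule for choosing $W=[w_1,\dots,w_s]$ *label-free* if it uses no labels. It may be randomized, and it may use $\mu$, $\rho$, $B$, $D$, the desired accuracy and the training inputs.

## 3 THEORETICAL RESULTS

### 3.1 One Sampling Distribution for All Activations

We look for a function of small integral that dominates $l_a$ for every $a\in\mathcal A_{D,\lambda}$. For a bounded positive operator $\Sigma$ on $\mathcal A$, consider the feature map
$$\psi_\Sigma(w)=\Sigma^{1/2}B(w^\top\cdot)\in L^2(\rho;\mathcal A).$$
Write $C_\Sigma=C_{\psi_\Sigma}$. This operator has integral kernel $\mathbb E_x\langle B(w^\top x),\Sigma B(w'^\top x)\rangle$, so it is linear and order-preserving in $\Sigma$, and $C_{a\otimes a}=C_a$. Define positive operators $G(\Sigma)$ and $\Gamma$ on $\mathcal A$ by the quadratic forms
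$$\langle a,G(\Sigma)a\rangle=\operatorname{Tr}[C_a(C_\Sigma+\lambda)^{-1}],\qquad\langle a,\Gamma a\rangle=\operatorname{Tr}C_a=\mathbb E_{w,x}[\sigma_a(w^\top x)^2].$$
Thus $\Gamma$ is the Gram matrix of the basis under the law of the scalar $w^\top x$, and $\operatorname{Tr}\Gamma\le1$. We run the iteration
$$\Sigma_0=2I,\qquad\Sigma_{k+1}=2\big(I+G(\Sigma_k)/D\big)^{-1}\tag{2}$$
for $T=\lceil\log_2(1+2/\lambda)\rceil$ steps, and let $\tilde l$ be the leverage score function of $\psi_{\Sigma_T}$.

**Theorem 3.1.** *For all $B,\mu,\rho$, all $D\ge1$ and all $\lambda>0$,*
$$\tilde l(w)\ge l_a(w)\quad\text{for all }w\text{ and all }a\in\mathcal A_{D,\lambda},\qquad\int\tilde l\,d\mu\le4D\,d_{D\lambda}(\Gamma).$$

The proof is in Appendix C.1. The unknown activation therefore costs a factor equal to the effective dimension of the univariate basis at the raised level $D\lambda$. The next theorem, proved in Appendix C.2, shows that a single draw works for all admissible activations, with no union bound over them.

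**Theorem 3.2.** *Let $M\ge1$, and let $q$ be a density with $Mq\ge\tilde l$. If $\delta\in(0,1)$ and $s\ge10M\log(16M/\delta)$, then with probability at least $1-\delta$ the following hold simultaneously for all $a\in\mathcal A_{D,\lambda}$ and $v\in L^2(\mu)$:*
$$\tfrac12(K_a+\lambda)\preceq\widehat K_a+\lambda\preceq\tfrac32(K_a+\lambda),$$
$$\min_{\mathbf v}\Big\{\|f(\cdot;a,\mathbf v)-f_{a,v}\|_{L^2(\rho)}^2+\lambda s\|\mathbf v\|^2\Big\}\le2\lambda\|v\|^2_{L^2(\mu)}.$$

To state the bounds for the Sobolev basis, put
$$M_r(D,\lambda)=D\,(D\lambda)^{-1/(2r)},\qquad\text{so that}\quad M_1(D,\lambda)=\sqrt{D/\lambda}.$$
Since $d_\lambda(K_a)\le1/\lambda$ whenever $\|a\|\le1$, only the range $D\lambda\le1$ is of interest.

**Corollary 3.3 (Sobolev Activations).** *For the Sobolev basis of order $r$, we have $\int\tilde l\,d\mu\le3M_r(D,\lambda)$ for all $\mu$ and $\rho$. Hence, if $D\lambda\le1$, Theorem 3.2 applies with $q\propto\tilde l$ and $M=3M_r(D,\lambda)$.*

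The derivation is in Appendix B. If $D$ is unknown, one can average the densities for $D=1,2,4,\dots,2^{\lceil\log_2(1/\lambda)\rceil}$. This multiplies $M$ by $O(\log(2/\lambda))$.

### 3.2 Optimality of the Number of Features

The next theorem allows features anywhere in $\mathbb R^d$, and it does not require the learner to use the target's activation.

**Theorem 3.4.** *Consider the Sobolev basis of order $r$. There is $c>0$, depending only on $r$, with the following property. Let $D\ge1$ be an integer with $D\epsilon\le c$. In each case below, there are $\mu,\rho$ and targets $f_1,\dots,f_P\in\mathcal F_{D,\epsilon}$, whose kernels have rank at most $D$, such that*
$$\frac1P\sum_{i=1}^P\mathbb E_x\big(F_i(W^\top x)-f_i(x)\big)^2\ge2\epsilon\tag{3}$$
*for every $W\in\mathbb R^{d\times s}$ and all predictors $F_i$ of the stated form.*

*(a) The width is $s\le cM_r(D,\epsilon)$, and the $F_i$ are arbitrary measurable functions. In this case the average absolute error is also at least $\sqrt\epsilon/6$, and all eigenvalues of the target kernels are at most $9\cdot4^r\epsilon$.*

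*(b) Suppose also that $D\epsilon\le c\log^{-6r}(1/\epsilon)$. The width is $s\le cM_r(D,\epsilon)/\log^3(1/\epsilon)$, and each predictor is a sum $\sum_m\tau_{i,m}(w_m^\top x)$ of square-integrable terms. In this case $d=O(\log(1/\epsilon))$, $\|x\|=\sqrt2$, and $\mu$ is supported in the unit ball.*

The proof is in Appendix C.3. With labels $y=f_i(x)$, a label-free rule produces the same distribution of $W$ for every $i$. By (3), it therefore has expected excess risk at least $2\epsilon$ on some target, however many labels arrive afterwards. In contrast, if the activation of $f_i$ is known, then $D$ features represent $f_i$ exactly.

We can now answer the question of the introduction. Let $s_r^*(D,\epsilon)$ be the least $s$ with the following property: for all $d,\mu,\rho$, there are $w_1,\dots,w_s$ such that every $f\in\mathcal F_{D,\epsilon}$ is within squared $L^2(\rho)$ error $\epsilon$ of some $\sum_mc_m\sigma_a(w_m^\top\cdot)$ with $\|a\|\le1$ and $c_m\in\mathbb R$.

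**Theorem 3.5.** *For the Sobolev basis of order $r$ and integers $1\le D\le c/\epsilon$,*
$$c\,D(D\epsilon)^{-1/(2r)}\le s_r^*(D,\epsilon)\le C\,D(D\epsilon)^{-1/(2r)},$$
*where $C$ is universal and $c>0$ depends only on $r$. In particular, $s_1^*(D,\epsilon)=\Theta(\sqrt{D/\epsilon})$.*

Theorem 3.1 is itself sharp beyond Sobolev bases, and also for Gaussian weights.

**Theorem 3.6.** *Let $D\ge1$ be an integer, and let $\bar l$ denote any measurable function that dominates $l_a$ for all $a\in\mathcal A_{D,\lambda}$.*

*(a) Suppose that $B(z_0)=0$ for some $z_0$. For every probability measure $\nu$ on $\mathbb R$, there are $\mu,\rho$ with $\Gamma=\frac12\int B\otimes B\,d\nu$ for which necessarily $\int\bar l\,d\mu\ge\frac12D\,d_{D\lambda}(\Gamma)$.*

*(b) Consider the Sobolev basis of order $r$, with $D\ge2$ and $D\lambda\le8^{-2r}$. For $\mu=\mathcal N(0,I_{D+1})$, there is a distribution $\rho$ on unit vectors for which necessarily $\int\bar l\,d\mu\ge cM_r(D,\lambda)$, where $c>0$ depends only on $r$.*

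These two theorems are proved in Appendices C.4 and C.5.

### 3.3 Discussions of the Main Results

**Comparison with previous results.** Table 1 specializes the bounds to $r=1$ and to the standard assumptions on the eigenvalues $\lambda_i$ of the target kernel. To our knowledge, plain sampling gave the best previous label-free guarantee for general $\mu$ and $\rho$. The middle row improves it by a power of $1/\epsilon$ in every column, and each entry of that row has a matching lower bound (Appendix B).

*Table 1: Number of features for excess risk $O(\epsilon)$, up to logarithmic factors. "Fast" means finite rank or exponential decay, and $t>1$.*

| Sampling scheme | Label-free | MSE, fast | MSE, $\lambda_i\le i^{-t}$ | Lipschitz loss, fast | Lipschitz loss, $\lambda_i\le i^{-t}$ |
|---|---|---|---|---|---|
| Plain (Ma et al., 2025) | yes | $\epsilon^{-1}$ | $\epsilon^{-1}$ | $\epsilon^{-2}$ | $\epsilon^{-2}$ |
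| **This paper** | yes | $\epsilon^{-1/2}$ | $\epsilon^{-(t+1)/(2t)}$ | $\epsilon^{-1}$ | $\epsilon^{-(t+1)/t}$ |
| Leverage weighted (Ma et al., 2025) | no | $1$ | $\epsilon^{-1/t}$ | $1$ | $\epsilon^{-2/t}$ |

**Interpretation of the bounds.** The Sobolev ball contains about $(D\epsilon)^{-1/(2r)}$ activations with disjoint supports, each large enough to produce $D$ eigenvalues of order $\epsilon$. They can respond to different weights, and a label-free rule must provide for all of them. The upper bound says that no arrangement of activations is worse. Iteration (2) shrinks an ellipsoid in coefficient space along the directions that need many features. It never cuts off an admissible activation, although it never has to find one.

**Limitation of the results.** The sharp rate concerns the normalization $\|\sigma^{(r)}\|_{L^2}\le1$. For the smaller class $\|\sigma'\|_\infty\le1$, our upper bound $O(\sqrt{D/\epsilon})$ still applies, but our lower bound becomes $\Omega(D^{2/3}\epsilon^{-1/3})$ (Appendix C.3). A polynomial price is thus unavoidable for that class too, but we do not determine its exponent. Theorem 3.5 is also a worst case over $\mu$. For Gaussian weights, our lower bound concerns only the domination of leverage scores.

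## 4 ALGORITHM

Algorithm 1 runs iteration (2) on a finite pool of weights. Labels enter only in its last line, so the selected features can be reused across tasks.

> **Algorithm 1: Learning RFLAF with Label-Free Weighted Sampling**
>
> **Input:** inputs $x_1,\dots,x_n$, parameters $D,\lambda$, pool size $s_0$, width $s$.
>
> 1. Draw $s_0$ weights independently from $\mu$. Let $\hat\mu$ and $\hat\rho$ be the empirical measures of the pool and of the inputs.
> 2. Run (2) for $(\hat\mu,\hat\rho)$, with $4D$ in place of $D$, to obtain $\tilde l$.
> 3. Set $q=\frac12+\frac12\,\tilde l/\int\tilde l\,d\hat\mu$, or $q=1$ if the integral is zero. Draw $s$ features independently from $q\,d\hat\mu$.
> 4. Given the labels, return an empirical risk minimizer $\hat f$ among the functions $f(\cdot;a,\mathbf v)$ with $\|a\|\le1$ and $s\|\mathbf v\|^2\le4$.

Let the pairs $(x_i,y_i)$ be i.i.d. with input law $\rho$, and write $\mathbb E[\ell_f]=\mathbb E[\ell(f(x),y)]$.

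**Theorem 4.1.** *Consider the Sobolev basis of order $r$. Let $D\ge1$, $D\lambda\le1$, $f^*\in\mathcal F_{D,\lambda}$, $\delta\in(0,1)$ and $M=24M_r(D,\lambda)$. Suppose that*
$$n\ge\frac3\lambda\log\frac1\delta,\qquad s_0\ge\frac{10}\lambda\log\frac{16}{\lambda\delta},\qquad s\ge10M\log\frac{16M}\delta .$$
*Then each of the following holds with probability at least $1-6\delta$, for a universal constant $C$.*

*(a) (Squared Error Loss) If $|y|\le y_0$ and $\mathbb E[y\mid x]=f^*(x)$, then*
$$\mathbb E[\ell_{\hat f}]-\mathbb E[\ell_{f^*}]\le6\lambda+C(1+y_0)\sqrt{\log(s_0/\delta)/n}.$$

*(b) (Lipschitz Continuous Loss) If $\ell(\cdot,y)$ is $L$-Lipschitz for all $y$, then*
$$\mathbb E[\ell_{\hat f}]-\mathbb E[\ell_{f^*}]\le L\sqrt{6\lambda}+CL\sqrt{\log(s_0/\delta)/n}.$$

The proof is in Appendix E. Taking $\lambda=\epsilon$ in (a) or $\lambda=\epsilon^2$ in (b), with $n=\tilde O(\epsilon^{-2})$, gives excess risk $O(\epsilon)$.

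**Discussion of the time and space complexity.** With $N$ basis functions, let $Z_j\in\mathbb R^{n\times s_0}$ have entries $B_j(w_m^\top x_i)$. Then
$$C_\Sigma=\frac1{ns_0}\sum_{j,k}\Sigma_{jk}Z_j^\top Z_k,\qquad G(\Sigma)_{jk}=\frac1{ns_0}\operatorname{Tr}[Z_j(C_\Sigma+\lambda)^{-1}Z_k^\top],$$
and $\tilde l$ is $s_0$ times the diagonal of $C_{\Sigma_T}(C_{\Sigma_T}+\lambda)^{-1}$. Once the $Z_j$ are formed, each of the $T$ steps takes $O(nNs_0(N+s_0)+N^3+s_0^3)$ arithmetic operations and $O(nNs_0+N^2+s_0^2)$ space. For an infinite basis, one works in the span of the $ns_0$ vectors $B(w_m^\top x_i)$. For $r=1$, their inner products are given by $\langle B(z),B(z')\rangle=\min(z,z')-zz'$ on $[0,1]^2$. As in Ma et al. (2025), the risk bounds concern a global minimizer of the final nonconvex fit, and we make no claim about the cost of finding it.

## 5 CONCLUSION

For a fixed kernel, unlabeled data suffice to choose about $D$ good features. When the activation is learned, the optimal label-free count becomes $D(D\epsilon)^{-1/(2r)}$, and a short matrix iteration attains it up to a logarithm. For $r=1$, unlabeled data recover exactly half of the gain of leverage weighted sampling on a logarithmic scale. The exact exponent under the constraint $\|\sigma'\|_\infty\le1$ remains open.

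# Supplementary Materials

## A RELATED WORK

**Feature complexity of random feature models.** Bach (2017), Avron et al. (2017), Rudi and Rosasco (2017) and Li et al. (2021) analyze leverage weighted features for one given kernel. Lemma D.2 below is a version of their argument. Ma et al. (2025) state their bounds for RFLAF in terms of any function that dominates the leverage scores of the approximate target activation. Theorems 3.1 and 3.6 determine how small such a function can be when it may not depend on that activation.

**Sampling for a family of models.** The integral of $\sup_al_a$ is a ridge version of the total sensitivity of Langberg and Schulman (2010). The closest results to ours concern the choice of observation points. Avron et al. (2019) dominate the leverage scores of all stationary kernels on an interval at a logarithmic cost, and Erdélyi et al. (2020) treat further input densities. Meyer and Musco (2020) show that an unknown length scale also costs only a logarithm. Theorem 3.4 shows that no such result holds for the features of RFLAF. Gajjar et al. (2024) handle an unknown Lipschitz link, but they select labels for a single neuron. Song et al. (2024) select common columns for a given finite list of matrices, and Park and Nakatsukasa (2024) reuse columns along a parameter path.

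**Techniques.** Iteration (2) is in the spirit of the iterations for Lewis weights (Cohen and Peng, 2015) and operator scaling (Garg et al., 2020). The proof of Theorem 3.4(b) uses the dimension counting of Barron (1993), carried out separately in each degree of spherical harmonics as in Daniely (2017).

## B UPPER BOUNDS ON EFFECTIVE DIMENSIONS

**Proof of Corollary 3.3.** For the Sobolev basis, $\Gamma_{ii}\le2(\pi i)^{-2r}$. By Lemma D.1(ii), for every $\eta>0$,
$$d_\eta(\Gamma)\le\sum_{i\ge1}\frac1{1+\eta(\pi i)^{2r}/2}\le\frac1\pi\Big(\frac2\eta\Big)^{1/(2r)}\int_0^\infty\frac{du}{1+u^{2r}}\le\frac12\Big(\frac2\eta\Big)^{1/(2r)},$$
because the integral equals $\frac{\pi/(2r)}{\sin(\pi/(2r))}\le\frac\pi2$. Hence $4D\,d_{D\lambda}(\Gamma)\le2\sqrt2\,M_r(D,\lambda)$, and Theorem 3.1 gives the claim. $\square$

**The middle row of Table 1.** We have $d_\lambda(K)\le\sum_i\min(1,\lambda_i/\lambda)$. This is $O(1)$ for finite rank, $O(\log(1/\lambda))$ for exponential decay, and $O(\lambda^{-1/t})$ if $\lambda_i\le i^{-t}$. Theorem 4.1 then gives the upper bounds.

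For the lower bounds, apply Theorem 3.4(a) with $D=1$ in the fast case. In the polynomial case, take the largest $D$ with $D^{-t}\ge9\cdot4^r\epsilon$. For small $\epsilon$, the hard kernels then satisfy the assumed decay, and $D\epsilon\le c$. For Lipschitz losses, use the absolute error bound with $\epsilon^2$ in place of $\epsilon$.

## C PROOFS OF THE MAIN THEOREMS

### C.1 Proof of Theorem 3.1

Write $C_k=C_{\Sigma_k}$ and $G_k=G(\Sigma_k)$. Since $0\preceq G_k\preceq\Gamma/\lambda$, each $G_k$ is trace class and each $\Sigma_k$ has a bounded inverse.

If $\Sigma\preceq\Sigma'$, then $G(\Sigma)\succeq G(\Sigma')$, so the update in (2) preserves order. As $\Sigma_1\preceq\Sigma_0$, both $(\Sigma_k)$ and $(C_k)$ are decreasing. Moreover, $\|C_0\|\le\operatorname{Tr}C_0=2\operatorname{Tr}\Gamma\le2$.

*Step 1: admissible activations stay in the ellipsoid.* We claim that
$$\langle a,\Sigma_k^{-1}a\rangle\le1\qquad\text{for all }a\in\mathcal A_{D,\lambda}\text{ and }k\ge0.\tag{4}$$
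This is clear for $k=0$. If it holds for $k$, then $a\otimes a\preceq\Sigma_k$ by the Cauchy–Schwarz inequality, and so $C_a\preceq C_k$. Therefore
$$\langle a,G_ka\rangle=\operatorname{Tr}[C_a(C_k+\lambda)^{-1}]\le\operatorname{Tr}[C_a(C_a+\lambda)^{-1}]\le D .$$
It follows that $\langle a,\Sigma_{k+1}^{-1}a\rangle=\frac12\big(\|a\|^2+\langle a,G_ka\rangle/D\big)\le1$.

*Step 2: domination.* Fix $a\in\mathcal A_{D,\lambda}$ and put $b=\Sigma_T^{-1/2}a$, so that $\|b\|\le1$ by (4). For $g\in L^2(\rho)$, let $gb\in L^2(\rho;\mathcal A)$ be the function $x\mapsto g(x)b$. Then
$$\langle\psi_{\Sigma_T}(w),gb\rangle=\langle\phi_a(w),g\rangle\quad\text{for all }w,\qquad\|gb\|\le\|g\|.\tag{5}$$
Using $gb$ as a test vector in (1) gives $\tilde l(w)\ge l_a(w)$.

*Step 3: a bound for consecutive iterates.* Let $(e_j)$ be the standard basis of $\mathcal A$, and put $a_j=\Sigma_{k+1}^{1/2}e_j$. The $j$-th coordinate of $\psi_{\Sigma_{k+1}}$ is $\phi_{a_j}$, so $C_{k+1}=\sum_jC_{a_j}$. Hence
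$$\operatorname{Tr}[C_{k+1}(C_k+\lambda)^{-1}]=\sum_j\langle a_j,G_ka_j\rangle=\operatorname{Tr}[\Sigma_{k+1}G_k]=2D\,d_D(G_k)\le2D\,d_{D\lambda}(\Gamma).\tag{6}$$
The last inequality uses $G_k\preceq\Gamma/\lambda$ and Lemma D.1(i).

*Step 4: averaging over the steps.* Let $u_{k,1}\ge u_{k,2}\ge\cdots$ be the eigenvalues of $C_k/\lambda$, padded with zeros. Von Neumann's trace inequality states that $\operatorname{Tr}(XY)\le\sum_i\lambda_i(X)\lambda_i(Y)$ for positive trace-class operators with decreasingly ordered eigenvalues. It gives
$$\operatorname{Tr}[C_{k+1}(C_k+\lambda)^{-1}]=\frac1\lambda\operatorname{Tr}C_{k+1}-\frac1\lambda\operatorname{Tr}[C_{k+1}\,C_k(C_k+\lambda)^{-1}]\ge\sum_i\frac{u_{k+1,i}}{1+u_{k,i}}.\tag{7}$$
For fixed $i$, the numbers $u_{k,i}$ are nonincreasing in $k$ and at most $2/\lambda$. By the inequality of arithmetic and geometric means,
$$\frac1T\sum_{k=0}^{T-1}\frac{u_{k+1,i}}{1+u_{k,i}}\ge\frac{u_{T,i}}{1+u_{T,i}}\cdot\frac1T\sum_{k=0}^{T-1}\frac{1+u_{k+1,i}}{1+u_{k,i}}\ge\frac{u_{T,i}}{1+u_{T,i}}\Big(1+\frac2\lambda\Big)^{-1/T}\ge\frac12\cdot\frac{u_{T,i}}{1+u_{T,i}}.$$
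Summing over $i$ and using (6) and (7), we obtain $\int\tilde l\,d\mu=d_\lambda(C_T)\le4D\,d_{D\lambda}(\Gamma)$. $\square$

### C.2 Proof of Theorem 3.2

Apply Lemma D.2(i) once, to $\psi=\psi_{\Sigma_T}$. With probability at least $1-\delta$, every $u\in L^2(\rho;\mathcal A)$ satisfies
$$|\langle u,(\widehat K_\psi-K_\psi)u\rangle|\le\tfrac12\langle u,(K_\psi+\lambda)u\rangle .$$
On this event, take any $a\in\mathcal A_{D,\lambda}$ and $g\in L^2(\rho)$, and set $u=gb$. By (5),
$$|\langle g,(\widehat K_a-K_a)g\rangle|\le\tfrac12\langle g,(K_a+\lambda)g\rangle .$$
This is the first assertion. The second follows from Lemma D.2(ii), because $f_{a,v}=\Phi_a^*v$. $\square$

### C.3 Proof of Theorem 3.4

Fix $\chi\in C_c^\infty(-2,2)$ with $\chi(z)=z$ on $[-1,1]$, and put $\kappa=\|\chi^{(r)}\|_{L^2}^{-2}$. Whenever $[z_*-2h,z_*+2h]\subseteq[0,1]$, the activation
$$\sigma_{z_*,h}(z)=\beta_h\,\chi\Big(\frac{z-z_*}h\Big),\qquad\beta_h^2=\kappa h^{2r-1},\tag{8}$$
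has coefficient norm 1. Put $\kappa_0=\kappa4^{1-2r}$. Then $\kappa_0=\sigma_{1/2,1/4}(3/4)^2\le1$.

*The construction.* Let $J\ge1$ be an integer, $P=JD$ and $\gamma\in(0,1]$. Let $\xi$ be a random vector, and let $u_1,\dots,u_P$ be distinct unit vectors with $|u_i^\top\xi|\le1$. Divide $\{1,\dots,P\}$ into $J$ groups of size $D$, and let $j(i)$ be the group of $i$. With $z_j=(j-\frac12)/J$, set
$$x=(1,\xi),\qquad\omega_i=\big(z_{j(i)},\,u_i/(4J)\big),\qquad\mu=\mathrm{Unif}\{\omega_1,\dots,\omega_P\}.$$
Take $h=\gamma/(4J)$. The activation $\sigma_{z_j,h}$ vanishes at distance $1/(2J)$ or more from $z_j$, while $|\omega_i^\top x-z_{j(i)}|\le1/(4J)$. Hence
$$\sigma_{z_j,h}(\omega_i^\top x)=\beta_h\,\chi(u_i^\top\xi/\gamma)\,\mathbf 1\{j=j(i)\}.$$
Only $D$ weights are active for each of these activations, so each kernel has rank at most $D$. The function $v=\sqrt P\,\mathbf 1_{\{\omega_i\}}$ has norm 1. Thus $\mathcal F_{D,\epsilon}$ contains
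$$f_i(x)=\theta\,\chi(u_i^\top\xi/\gamma),\qquad\theta^2=\frac{\beta_h^2}P=\frac{\kappa_0\gamma^{2r-1}}{DJ^{2r}}.\tag{9}$$

*Part (a).* Let $\xi$ be uniform on $[-1,1]^P$, and take $u_i=e_i$, $\gamma=1$ and
$$J=\big\lfloor(\kappa_0/(26D\epsilon))^{1/(2r)}\big\rfloor .$$
For small $c$, we have $J\ge1$ and $P/2\ge cM_r(D,\epsilon)$. Moreover, $f_i=\theta\xi_i$ with $26\epsilon\le\theta^2\le26\cdot4^r\epsilon$. The nonzero eigenvalues of each kernel equal $\theta^2/3\le9\cdot4^r\epsilon$.

Put $k=\lfloor P/2\rfloor$ and $k'=P-k$. Since $s\le k$, there is an orthogonal matrix $[U,U']$, where $U$ has $k$ columns, such that $W^\top x$ is a function of $\zeta=U^\top\xi$. Let $F(\zeta)\in\mathbb R^P$ have coordinates $F_i(W^\top x)/\theta$. Put $\Delta=\mathbb E\|\xi-F(\zeta)\|^2$, which we may assume finite.

The map $\xi\mapsto(\zeta,\zeta')$ with $\zeta'=U'^\top(\xi-F(\zeta))$ is an orthogonal map followed by a measurable shear. It is therefore a volume-preserving bijection, and $(\zeta,\zeta')$ has differential entropy $P\log2$. We also have $\mathbb E\|\zeta\|^2=k/3$ and $\mathbb E\|\zeta'\|^2\le\Delta$. Independent Gaussian coordinates maximize entropy under these constraints, so
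$$P\log2\le\frac k2\log\frac{2\pi e}3+\frac{k'}2\log\frac{2\pi e\Delta}{k'}.$$
Equivalently, $1\le(\pi e/6)^k\,(\pi e\Delta/(2k'))^{k'}$. Since $\pi e>6$ and $k\le k'$, we get $\Delta\ge12k'/(\pi e)^2\ge P/13$. The left side of (3) is thus at least $\theta^2/13\ge2\epsilon$.

For the absolute error, clip each $F_i$ to $[-\theta,\theta]$, which does not increase that error. After clipping, $|F_i-f_i|\ge(F_i-f_i)^2/(2\theta)$. The average absolute error is therefore at least $\theta/26\ge\sqrt\epsilon/6$.

To obtain 1-Lipschitz activations, use $\beta_h=h/\|\chi'\|_\infty$ instead. Then $\theta^2$ is a constant multiple of $1/(DJ^3)$. The same argument applies with $J$ of order $(D\epsilon)^{-1/3}$ and gives the bound $\Omega(D^{2/3}\epsilon^{-1/3})$ stated in Section 3.3.

*Part (b).* Take
$$m=\lceil\log_2(1/\epsilon)\rceil,\qquad\gamma=\frac1{72m^3},\qquad J=\big\lfloor\gamma\,(\kappa_0/(48D\epsilon))^{1/(2r)}\big\rfloor .$$
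For small $c$, the hypotheses give $J\ge1$ and $s\le P/8$. Also $P\le M_r(D,\epsilon)\le1/\epsilon\le2^m$.

Let $\xi$ be uniform on the unit sphere of $\mathbb R^{4m+3}$. Then $d=4m+4$, $\|x\|=\sqrt2$ and $\|\omega_i\|\le1$. For a unit vector $u$, the variable $u^\top\xi$ has density $p(z)=c_m(1-z^2)^{2m}$ on $[-1,1]$, where $c_m\ge1/2$. Let $\pi_k$ be the orthonormal polynomials for $p$, and expand $\chi(\cdot/\gamma)=\sum_k\alpha_k\pi_k$. Since $p\ge1/4$ on $[-\gamma,\gamma]$,
$$E:=\sum_k\alpha_k^2\ge\frac14\int_{-\gamma}^\gamma(z/\gamma)^2dz=\frac\gamma6 .$$

We first show that low degrees carry little of this mass. For $k<m$, the function $\pi_k\sqrt p$ is a polynomial of degree less than $3m$ with unit norm in $L^2[-1,1]$. Its Legendre expansion and the Cauchy–Schwarz inequality give $\pi_k^2\,p\le\sum_{j<3m}(j+\frac12)=9m^2/2$. As $\chi(\cdot/\gamma)$ is supported in $[-2\gamma,2\gamma]$,
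$$\sum_{k<m}\alpha_k^2\le\sum_{k<m}E\int_{-2\gamma}^{2\gamma}\pi_k^2\,p\,dz\le18\gamma m^3E=\frac E4.\tag{10}$$

Next we choose the directions $u_i$. The function $Y_{k,u}(\xi)=\pi_k(u^\top\xi)$ is a unit-norm spherical harmonic of degree $k$. The space of harmonics of degree $k$ has dimension $N_k\ge\binom{k+4m+1}{k}$, which is at least $2^m\ge P$ when $k\ge m$. By the addition formula,
$$\langle Y_{k,u},Y_{k,u'}\rangle^2=\pi_k(u^\top u')^2/N_k .$$
Put $H_k=\sum_iY_{k,u_i}\otimes Y_{k,u_i}$. For independent uniform $u_i$ and $k\ge m$, we obtain $\mathbb E\|H_k\|_{\rm HS}^2\le P+P^2/N_k\le2P$. We can therefore fix distinct $u_i$ with
$$\sum_{k\ge m}\alpha_k^2\|H_k\|_{\rm HS}\le E\sqrt{2P}.\tag{11}$$

Finally, fix $W$. A square-integrable function of $w^\top x$ lies in the closed span of $\{Y_{k,u}\}_{k\ge0}$, for a unit vector $u$ determined by $w$. All permitted predictors thus lie in the range of an orthogonal projection $\Pi=\bigoplus_k\Pi_k$, where $\Pi_k$ acts on the harmonics of degree $k$ and has rank at most $s$. We have $\operatorname{Tr}(\Pi_kH_k)\le\min(P,\sqrt s\,\|H_k\|_{\rm HS})$. By (10), (11) and $s\le P/8$,
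$$\sum_i\|\Pi f_i\|^2=\theta^2\sum_k\alpha_k^2\operatorname{Tr}(\Pi_kH_k)\le\theta^2E\Big(\frac P4+\sqrt{2sP}\Big)\le\frac34\theta^2EP .$$
Since $\|f_i\|^2=\theta^2E$, the left side of (3) is at least $\theta^2E/4$. By (9), this is at least $\kappa_0\gamma^{2r}/(24DJ^{2r})\ge2\epsilon$. $\square$

### C.4 Proof of Theorem 3.5

The lower bound is Theorem 3.4(a). For the upper bound, we remove the logarithm in Theorem 3.2 by the following result.

**Lemma C.1 (Dolbeault et al., 2023, Theorem 1).** *There is a universal $c_0\in\mathbb N$ with the following property. Let $\mathcal G$ be a separable reproducing kernel Hilbert space whose kernel has finite trace with respect to $\mu$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of its integral operator. Then, for all $m\ge1$,*
$$\inf_{w_j,\ \varphi_j\in L^2(\mu)}\ \sup_{\|h\|_{\mathcal G}\le1}\Big\|h-\sum_{j=1}^{c_0m}h(w_j)\varphi_j\Big\|_{L^2(\mu)}^2\le\frac1m\sum_{i>m}\lambda_i .$$

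Take $\lambda=\epsilon$ and $M=3M_r(D,\epsilon)$. Let $\mathcal G$ consist of the functions $\langle\psi_{\Sigma_T}(\cdot),u\rangle$, normed by the least possible $\|u\|$. Its integral operator is $C_T$, and $d_\epsilon(C_T)\le M$ by Corollary 3.3.

At most $2M$ eigenvalues of $C_T$ exceed $\epsilon$, and the others satisfy $\lambda_i\le2\epsilon\lambda_i/(\lambda_i+\epsilon)$. With $m=\lceil4M\rceil$, the right side in Lemma C.1 is therefore at most $2\epsilon M/m\le\epsilon/2$. Choose $w_j,\varphi_j$ for which the supremum is at most $\epsilon$. This choice does not depend on the target.

Now let $f_{a,v}\in\mathcal F_{D,\epsilon}$ and put $c_j=\langle v,\varphi_j\rangle$. For a unit vector $g\in L^2(\rho)$, the function $h=\langle\phi_a(\cdot),g\rangle$ has $\|h\|_{\mathcal G}\le1$ by (5). Hence
$$\Big\langle f_{a,v}-\sum_jc_j\phi_a(w_j),\,g\Big\rangle_{L^2(\rho)}=\Big\langle v,\,h-\sum_jh(w_j)\varphi_j\Big\rangle_{L^2(\mu)}\le\sqrt\epsilon .$$
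Taking the supremum over $g$ shows that $s_r^*(D,\epsilon)\le c_0\lceil4M\rceil$. $\square$

### C.5 Proof of Theorem 3.6

In both constructions, every $K_a$ has rank at most $D$, so the whole unit ball of $\mathcal A$ is admissible.

*Part (a).* Let $x=(1,\xi)$ with $\xi$ uniform on $\{0,1\}^D$. Let $w=(z_0,(z-z_0)e_j)$, where $z\sim\nu$ and $j$ is independent and uniform on $\{1,\dots,D\}$. Then $\phi_a(w)=\sigma_a(z)\xi_j$, and $\Gamma$ is as stated. Testing (1) with the unit vector $g=2\xi_j-1$ gives
$$l_a(w)\ge\frac{\sigma_a(z)^2/4}{\langle a,2\Gamma a\rangle/(4D)+\lambda}=\frac{D\langle a,B(z)\rangle^2}{\langle a,2\Gamma a\rangle+4D\lambda}.$$
The supremum of the right side over unit vectors $a$ is $D\langle B(z),(2\Gamma+4D\lambda)^{-1}B(z)\rangle$. Its integral is $D\,d_{2D\lambda}(\Gamma)\ge\frac12D\,d_{D\lambda}(\Gamma)$.

*Part (b).* Put $h=(D\lambda)^{1/(2r)}\le1/8$, and let $\rho$ be uniform on the $D$ points $x_i=(\sqrt{1-h^2},he_i)$. Consider a weight $w=(w^{(0)},\dots,w^{(D)})$ with $z_*:=\sqrt{1-h^2}\,w^{(0)}\in[\frac14,\frac34]$. The $\mu$-probability of this event is at least a universal constant.

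Let $a$ be the coefficient vector of $\sigma_{z_*,h}$ in (8), so that $\phi_a(w)(x_i)=\beta_h\chi(w^{(i)})$. Under $\mu$, every pre-activation is standard normal. Hence $\operatorname{Tr}K_a\le C'h^{2r}=C'D\lambda$, where $C'$ depends only on $r$.

By symmetry, $K_a$ is a linear combination of the identity and the all-ones matrix. It therefore acts on mean-zero functions as a scalar, which is at most $\operatorname{Tr}K_a/(D-1)\le2C'\lambda$. Writing $V(w)$ for the empirical variance of $\chi(w^{(1)}),\dots,\chi(w^{(D)})$, we get
$$\bar l(w)\ge l_a(w)\ge\frac{\beta_h^2V(w)}{(2C'+1)\lambda}=\frac{\kappa\,M_r(D,\lambda)}{2C'+1}\,V(w).$$
The variable $V$ is independent of $w^{(0)}$, and $\mathbb EV\ge\frac12\operatorname{Var}\chi(w^{(1)})>0$. Integration completes the proof. $\square$

## D TECHNICAL LEMMAS

The two lemmas in this section are standard. We prove them in the form used above.

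**Lemma D.1.** *Let $K$ be a positive trace-class operator.*

*(i) If $0\preceq K'\preceq K$, then $d_\lambda(K')\le d_\lambda(K)$.*

*(ii) In any orthonormal basis, $d_\lambda(K)\le\sum_iK_{ii}/(K_{ii}+\lambda)$.*

*(iii) Let $\psi_1,\dots,\psi_n$ be i.i.d. with $\|\psi_i\|\le1$ and $\mathbb E[\psi_i\otimes\psi_i]=K$. If $d_\lambda(K)\le D$, $D\ge1$ and $n\ge3\lambda^{-1}\log(1/\delta)$, then $d_\lambda(\frac1n\sum_i\psi_i\otimes\psi_i)\le2D$ with probability at least $1-\delta$.*

*Proof.* Completing the square shows that
$$d_\lambda(K)=\min_X\Big\{\|X\|_{\rm HS}^2+\lambda^{-1}\operatorname{Tr}[(I-X)K(I-X)^*]\Big\},$$
with minimizer $X_0=K(K+\lambda)^{-1}$. This gives (i). For (ii), take $X$ diagonal with entries $K_{ii}/(K_{ii}+\lambda)$.

For (iii), use $X_0$ in the formula for the empirical operator. This bounds its effective dimension by $\|X_0\|^2_{\rm HS}+\frac1n\sum_iY_i$, where $Y_i=\lambda^{-1}\|(I-X_0)\psi_i\|^2\in[0,1/\lambda]$. The bound has mean $d_\lambda(K)\le D$, and $\operatorname{Var}Y_i\le D/\lambda$. By Bernstein's inequality, it exceeds its mean by $D$ with probability at most $\exp(-3n\lambda D/8)\le\delta$. $\square$

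**Lemma D.2.** *Let $\psi$ be a feature map, let $M\ge1$, and let $q$ be a density with $Mq\ge l_\psi$. Draw $w_1,\dots,w_s$ independently from $q\,d\mu$. Put $Z\mathbf v=\sum_m\mathbf v_m\psi(w_m)/\sqrt{q(w_m)}$ and $\widehat K_\psi=ZZ^*/s$.*

*(i) If $s\ge10M\log(16M/\delta)$, then with probability at least $1-\delta$,*
$$\|(K_\psi+\lambda)^{-1/2}(\widehat K_\psi-K_\psi)(K_\psi+\lambda)^{-1/2}\|\le\tfrac12 .$$

*(ii) Whenever $\widehat K_\psi+\lambda\succeq\frac12(K_\psi+\lambda)$, every $v\in L^2(\mu)$ satisfies*
$$\min_{\mathbf v}\big\{\|Z\mathbf v-\Phi_\psi^*v\|^2+\lambda s\|\mathbf v\|^2\big\}\le2\lambda\|v\|^2 .$$

*Proof.* (i) We use Theorem 7.7.1 of Tropp (2015). It states that independent, centered, symmetric random matrices $X_m$ with $\|X_m\|\le b$ and $\sum_m\mathbb EX_m^2\preceq V$ satisfy
$$\mathbb P\Big(\lambda_{\max}\Big(\sum_mX_m\Big)\ge t\Big)\le\frac{4\operatorname{Tr}V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+bt/3}\Big)\quad\text{for }t\ge\|V\|^{1/2}+b/3 .$$

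Put $R=K_\psi(K_\psi+\lambda)^{-1}$ and $g_m=(K_\psi+\lambda)^{-1/2}\psi(w_m)/\sqrt{q(w_m)}$. Since $\psi$ vanishes wherever $q$ does, $\mathbb E[g_m\otimes g_m]=R$. Also $\|g_m\|^2\le M$ and $\operatorname{Tr}R\le M$. The operators $X_m=(g_m\otimes g_m-R)/s$ are thus centered, with $\|X_m\|\le M/s$ and $\sum_m\mathbb EX_m^2\preceq(M/s)R$.

In finite dimension, append a zero row and column to each $X_m$, and take $V=(M/s)(R\oplus1)$. Then $\|V\|=M/s\le1/27$, so $t=1/2$ is allowed. Applying the inequality to $\pm X_m$ gives
$$\mathbb P\Big(\Big\|\sum_mX_m\Big\|>\frac12\Big)\le8(M+1)\exp\Big(-\frac{3s}{28M}\Big)\le\delta .$$
In infinite dimension, the same bound holds for $\Pi X_m\Pi$ for every finite-rank orthogonal projection $\Pi$, because $(\Pi X_m\Pi)^2\preceq\Pi X_m^2\Pi$. Letting $\Pi$ increase to $I$ proves (i).

(ii) Put $f=\Phi_\psi^*v$. By the ridge regression formula, the minimum equals
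$$\lambda\langle f,(\widehat K_\psi+\lambda)^{-1}f\rangle\le2\lambda\langle f,(K_\psi+\lambda)^{-1}f\rangle=2\lambda\langle v,C_\psi(C_\psi+\lambda)^{-1}v\rangle\le2\lambda\|v\|^2.\qquad\square$$

## E PROOF OF THE LEARNING RISKS OF THE ALGORITHM

We prove Theorem 4.1. Write $f^*=f_{a,v}$, and let $\|\cdot\|_n$ be the norm of $L^2(\hat\rho)$.

*Step 1: the activation remains admissible.* Apply Lemma D.1(iii) to the vectors $(w\mapsto\sigma_a(w^\top x_i))\in L^2(\mu)$, whose second-moment operator is $C_a$. With probability at least $1-\delta$, the effective dimension of $a$ for $(\mu,\hat\rho)$ is at most $2D$. Condition on the inputs, and apply the lemma again to the features of the pool in $L^2(\hat\rho)$. With total failure probability at most $2\delta$, the effective dimension for $(\hat\mu,\hat\rho)$ is at most $4D$.

*Step 2: a good feasible function exists.* We have $l_a\le1/\lambda$ for $(\mu,\hat\rho)$. Apply Lemma D.2 to the pool with density 1 and with $1/\lambda$ in place of $M$. With probability at least $1-\delta$, it gives $f_1=\mathbb E_{\hat\mu}[v_1(w)\phi_a(w)]$ such that
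$$\|f_1-f^*\|_n^2+\lambda\|v_1\|_{L^2(\hat\mu)}^2\le2\lambda.\tag{12}$$
Here $v_1$ is $s_0$ times the coefficient vector, averaged over any repeated weights.

By Corollary 3.3, $\int\tilde l\,d\hat\mu\le3M_r(4D,\lambda)\le M/2$. The density in line 3 of the algorithm therefore satisfies $Mq\ge\tilde l$. By Step 1 and Theorem 3.2, with probability at least $1-\delta$ there is $f_2=f(\cdot;a,\mathbf v)$ with
$$\|f_2-f_1\|_n^2+\lambda s\|\mathbf v\|^2\le2\lambda\|v_1\|^2\le4\lambda .$$
Thus $f_2$ is feasible in line 4. By (12) and the Cauchy–Schwarz inequality,
$$\|f_2-f^*\|_n\le\|f_1-f^*\|_n+\sqrt{2\lambda}\,\|v_1\|\le\sqrt{6\lambda}.\tag{13}$$

*Step 3: uniform convergence.* The selected features depend on the inputs, but the pool $\bar w_1,\dots,\bar w_{s_0}$ does not. Since $q\ge1/2$, every feasible $\mathbf v$ satisfies $\sum_m|\mathbf v_m|/\sqrt{q(w_m)}\le\sqrt{2s}\,\|\mathbf v\|\le3$. All feasible functions therefore belong to the data-independent class
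$$\mathcal F_B=\Big\{\sum_{m\le s_0}c_m\sigma_{a'}(\bar w_m^\top\cdot):\ \|a'\|\le1,\ \sum_m|c_m|\le3\Big\}.$$
These functions are bounded by 3, and $|f^*|\le1$.

For independent random signs $\varepsilon_i$, the variable $\|\frac1n\sum_i\varepsilon_iB(\bar w_m^\top x_i)\|$ has mean at most $n^{-1/2}$ and bounded differences $2/n$. It is thus sub-Gaussian about its mean with variance proxy $1/n$. The Rademacher complexity of $\mathcal F_B$ is consequently at most
$$3\,\mathbb E\max_{m\le s_0}\Big\|\frac1n\sum_i\varepsilon_iB(\bar w_m^\top x_i)\Big\|\le\frac{3(1+\sqrt{2\log s_0})}{\sqrt n}.$$
Let $\mathcal E(f)=\mathbb E[\ell_f-\ell_{f^*}]$, and let $\mathcal E_n(f)$ be its empirical version. Suppose that the loss is $L$-Lipschitz on $[-3,3]$. Symmetrization, contraction and McDiarmid's inequality (Shalev-Shwartz and Ben-David, 2014, Theorem 26.5 and Lemma 26.9) give, with probability at least $1-\delta$,
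$$\Delta:=\sup_{f\in\mathcal F_B}|\mathcal E(f)-\mathcal E_n(f)|\le CL\sqrt{\log(s_0/\delta)/n}.\tag{14}$$

*Step 4: the two losses.* For (b), the optimality of $\hat f$ and (13) give
$$\mathcal E(\hat f)\le\mathcal E_n(f_2)+\Delta\le L\sqrt{6\lambda}+\Delta .$$
For (a), inequality (14) holds with $L=2(3+y_0)$, and
$$\mathcal E(\hat f)\le\mathcal E(f_2)+2\Delta=\|f_2-f^*\|_{L^2(\rho)}^2+2\Delta .$$
Apply (14) once more, with the noiseless labels $f^*(x_i)$. Together with (13), it gives $\|f_2-f^*\|_{L^2(\rho)}^2\le6\lambda+8C\sqrt{\log(s_0/\delta)/n}$. The failure probabilities sum to at most $6\delta$, and enlarging $C$ completes the proof. $\square$
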